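# Simultaneously Near-Minimax Function Estimation with Order Constraints: When Variable Constraints Prevent Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet thresholding is minimax up to logarithms over many Besov classes and in many losses at once, but it may violate known bounds $v\le f\le w$. We ask whether an estimator obeying the bounds can keep this property. We consider bounded periodic functions of $d$ variables in white noise, Besov losses of non-negative smoothness, integrability indices at least 1, and either one bound or two bounds separated by a gap.

An explicit correction of thresholding keeps the property and is, with high probability, as smooth as $f$. Within the regularity of the wavelets, this holds over all classes $B^s_{pq}$ with $s>0$ if the bounds are constant, and over those with $s>d/p$ if they are arbitrary. In the remaining range a variable bound can cost a power of the sample size. We determine exactly the pairs of classes for which this happens. For $p_1\le p_2$, some order constraint prevents adaptation to both $B^{s_1}_{p_1\infty}$ and $B^{s_2}_{p_2\infty}$ if and only if

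$$p_1<p_2,\qquad s_1p_1\le d,\qquad 0<\frac{s_2p_2-s_1p_1}{p_2-p_1}<\frac{s_1^2p_1}{d+s_1p_1}.$$

## 1 Introduction

Besov classes are the usual model for functions whose regularity varies in space. Donoho et al. (1995) showed that one thresholding estimator is nearly minimax over a whole scale of these classes, for the function and its derivatives at the same time. With high probability it is also at least as smooth as the unknown function (Donoho (1995)). In applications, however, the function is often known to lie between two bounds, and thresholding does not respect them.

For one fixed loss there are several remedies. Gajek (1986) and Glad et al. (2003) corrected density estimators under quadratic loss. Penev and Dechevsky (1997), Pinheiro and Vidakovic (1997) and Aya-Moreno et al. (2022) estimated the square root of a density. Closest to our work are Dechevsky and MacGibbon (2009a,b), who clipped an estimator and then smoothed it, preserving its $L_r$-rate under constant and variable bounds. Their bandwidth depends in general on the regularity of the bounds, and they noted that their results do not extend to losses of positive smoothness (2009b, Remark 6.1).

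Our goal is to decide when the *simultaneous* optimality of thresholding can be reconciled with order constraints. Logarithmic conflicts between global and pointwise losses are known without constraints (Cai et al. (2007)). The conflict found here is polynomial, and it is caused by the constraint alone.

We observe

$$dY(x)=f(x)\,dx+N^{-1/2}dW(x),\qquad x\in\mathbb T^d=\mathbb R^d/\mathbb Z^d, \tag{1}$$

where $f$ is bounded and $N$ is large. Throughout, $v$ is a bounded Borel function, and one of the following holds:

- $w\equiv+\infty$, in which case we put $m\equiv 1+\sup v$;
- $w$ is bounded and Borel, and $v+\Delta\le m\le w-\Delta$ for some $m\in C^\infty(\mathbb T^d)$ and $\Delta>0$.

The second alternative includes all continuous $v<w$. A function $g$ is *admissible* if $v\le g\le w$ almost everywhere. An estimator is admissible if all its values are. For $s>0$ and $1\le p\le\infty$, put

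$$\mathcal F^s_p(L)=\{f\text{ admissible}:\ \|f\|_{B^s_{p\infty}}\le L,\ \|f\|_\infty\le L\}.$$

For $\sigma\ge0$ and $1\le r\le\infty$, let $\kappa=(s-d/p)_+$, let $\vartheta=p/r$ if $r>p$ and $\vartheta=1$ otherwise, and set

$$\alpha=\min\left\{\frac{s-\sigma}{2s+d},\ \frac{\vartheta s+(1-\vartheta)\kappa-\sigma}{2\kappa+d}\right\}. \tag{2}$$

When $\alpha>0$ and $L$ is large, this is the minimax exponent for the loss $B^\sigma_{r1}$ (see the Appendix; cf. Delyon and Juditsky (1996) and, for $s\le d/p$, Goldenshluger and Lepski (2014) and del Álamo et al. (2021)). This loss dominates the Sobolev and Besov losses with the same $\sigma$ and $r$.

**Definition 1.1** *An estimator $g$, possibly randomized, is near-minimax on $\mathcal F^s_p(L)$ if for **every** $(\sigma,r)$ with $\alpha>0$ there is $C$ such that*

$$\sup_{f\in\mathcal F^s_p(L)}P_f\big(\|g-f\|_{B^\sigma_{r1}}>N^{-\alpha}(\log N)^C\big)\to0 .$$

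We use wavelets $\psi_\iota$, $\iota\in\Lambda_j$, of regularity $R\ge2$, normalized to have uniform norm of order one. Let $\theta_\iota(f)$ be the coefficients of $f$, and let $y_\iota=2^{jd}\int\psi_\iota\,dY$. Put

$$\lambda=N^{-1/2}\log N,\qquad \lambda_j=2^{jd/2}\lambda,\qquad J=\max\{j:\lambda_j\le1\}.$$

An index $\iota\in\Lambda_j$ is *retained* if $j\le J$ and $|y_\iota|>2\lambda_j$. The thresholding estimator $\widehat f$ is the sum of $y_\iota\psi_\iota$ over the retained indices. By the Gaussian tail bound, the event

$$\Omega_N=\{|y_\iota-\theta_\iota(f)|\le\lambda_j\ \text{ for all }\iota\in\Lambda_j,\ j\le J\}$$

fails with probability smaller than any power of $1/N$.

**Definition 1.2** *For functions $g$ and $G\ge0$, let*

$$T(g,G)=g+G\quad\text{if }w\equiv+\infty,\qquad T(g,G)=\frac{\Delta g+Gm}{\Delta+G}\quad\text{otherwise}.$$

If $G\ge\max\{v-g,g-w,0\}$, then $T(g,G)$ is admissible. Indeed, $\Delta g+Gm\ge\Delta(v-G)+G(v+\Delta)=(\Delta+G)v$, and the upper bound is symmetric. For constant $G$ and constant bounds this is the rescaling of Després (2017) and Kirby and Shapero (2023).

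Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$, and let $\phi_Q$ be a smooth bump covering the cube $Q$.

**Definition 1.3** *Let $u=\max\{v-\widehat f,\widehat f-w,0\}$ and $K=24\sup_j\|\sum_{\iota\in\Lambda_j}|\psi_\iota|\|_\infty$. Let $j(x)$ be the largest $j\le J$ such that $u(x)>K\lambda_j$ or some retained wavelet of level $j$ is non-zero at $x$. If there is no such $j$, put $j(x)=0$. For $Q\in\mathcal D_j$ put*

$$c_Q=\operatorname*{ess\,sup}_{x\in Q}\ u(x)\mathbf 1\{j(x)=j\}.$$

*The constrained estimator is*

$$\widetilde f=T(\widehat f,G),\qquad G=\sum_{j=0}^J\sum_{Q\in\mathcal D_j}c_Q\phi_Q. \tag{3}$$

Since $G\ge u$ almost everywhere, $\widetilde f$ is admissible. It uses no smoothness index of $f$, $v$ or $w$. The idea is to cover each violation by the widest bump of that height which is still at the noise level. Smooth majorants of this general kind are familiar in one-sided approximation (Sendov and Popov (1988); see also Ponce and Spector (2018)).

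The rest of the paper is arranged as follows. Section 2 gives conditions under which $\widetilde f$ is near-minimax on many classes at once. Section 3 classifies pairs of classes under general constraints. Applications are in Section 4, proofs in Section 5 and remarks in Section 6. The Appendix collects notation and standard facts.

## 2 Regular constraints or continuous functions

Let $S_j$ be the projection onto the wavelets of levels at most $j$. The cost of the correction is governed by

$$\beta_Q=\operatorname*{ess\,sup}_Q\,\max\{v-S_jf,\ S_jf-w,\ 0\},\qquad Q\in\mathcal D_j.$$

We first bound these numbers in the case of positivity. The normalized sequence norms $\|\cdot\|_{j,p}$ and the local approximation errors $E_i(f)$ are defined in the Appendix.

**Lemma 2.1** *Let $v\equiv0$, $w\equiv+\infty$, $f\ge0$, $1\le p<\infty$ and $k\in\{0,\dots,d-1\}$. With $\gamma=\frac12+\frac{k+1}p$,*

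$$\|\beta\|_{j,p}\le C\sum_{i\ge j}2^{(i-j)k/p}E_i(f)+C\sum_{i\le j}2^{-(j-i)\gamma}E_i(f). \tag{4}$$

**Theorem 2.1** *Let $1\le p,q\le\infty$ and $0<s<R$. Assume one of the following, the conditions on $w$ being void if $w\equiv+\infty$:*

- *(a) $s>d/p$;*
- *(b) $v$ and $w$ are constant;*
- *(c) $v$ and $w$ belong to the A-space $A^s_{pq}$;*
- *(d) $s<2$, $v$ is semiconvex and $w$ is semiconcave.*

*Then, for every bounded admissible $f$, on $\Omega_N$,*

$$\|\widetilde f\|_{B^s_{pq}}\le C\|f\|_{B^s_{pq}}+M. \tag{5}$$

*Here $C$ and $M$ do not depend on $f$ or $N$, and $M=0$ in cases (a) and (b).*

*If the assumption holds with $q=\infty$, then for $f\in\mathcal F^s_p(L)$ and every $(\sigma,r)$ with $\alpha>0$, on $\Omega_N$,*

$$\|\widetilde f-f\|_{B^\sigma_{r1}}\le C'N^{-\alpha}(\log N)^3, \tag{6}$$

*with $C'$ independent of $f$ and $N$. Thus the single estimator (3) is near-minimax on all these classes.*

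In case (a) the bounds need no regularity. Case (d) is the periodic counterpart of the convex and concave constraints of Dechevsky and MacGibbon (2009b).

## 3 General variable order constraints

Fix $s_1,s_2>0$ and $1\le p_1\le p_2\le\infty$. Choose $R>\max\{s_1,s_2\}$ and write $\mathcal F_i=\mathcal F^{s_i}_{p_i}(L)$. If $p_1<p_2$, put

$$t=\frac{s_2p_2-s_1p_1}{p_2-p_1}\quad(t=s_2\text{ if }p_2=\infty),\qquad t_*=\frac{s_1^2p_1}{d+s_1p_1}.$$

We call the pair of classes *exceptional* if

$$p_1<p_2,\qquad s_1p_1\le d,\qquad 0<t<t_*. \tag{7}$$

Geometrically, $t$ is the height at which the line through $(1/p_1,s_1)$ and $(1/p_2,s_2)$ meets the axis $1/p=0$.

The next lemma finds a compromise between two functions that the data cannot separate.

**Lemma 3.1** *Let $p_1<p_2$, $s_2<s_1$ and $t\ge t_*$. If $f_i\in\mathcal F_i$ and $\|f_1-f_2\|_2\le2\lambda$, then there is an admissible $g$ with*

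$$\|g\|_{B^{s_1}_{p_1\infty}}+\|g\|_{B^{s_2}_{p_2\infty}}\le C,\qquad \|g-f_2\|_\infty\le C\lambda^{2s_1/(2s_1+d)}\log N,$$

*where $C$ does not depend on $f_1$, $f_2$ or $N$.*

Our main result follows.

**Theorem 3.1** *(A) Suppose the pair is not exceptional. Then for all $v,w$ as in Section 1 and every $L$, some admissible estimator is near-minimax on both $\mathcal F_1$ and $\mathcal F_2$. It may depend on the two classes.*

*(B) Suppose the pair is exceptional, and let $w\equiv1$ or $w\equiv+\infty$. Then there are a continuous $v$ with $0\le v\le1/4$, numbers $L,\delta>0$, a sequence $N\to\infty$ and functions $f_i=f_{i,N}\in\mathcal F_i$ such that every admissible estimator $g$ satisfies*

$$P_{f_1}\Big(\|g-f_1\|_{p_1}>N^{-\frac{s_1}{2s_1+d}+\delta}\Big)+\sum_{i=1}^2P_{f_i}\Big(\|g-f_i\|_{B^{s_i-\delta}_{p_i\infty}}>N^{\delta}\Big)\ge1-o(1). \tag{8}$$

*In particular, no admissible estimator is near-minimax on both classes. If $s_1p_1<d$, then $v$ can be taken in $B^{t'}_{\infty\infty}$ for any prescribed $t'\in(0,t)$.*

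The bound $v$ in (B) consists of many thin spikes. Functions in $\mathcal F_1$ can follow the spikes, while functions in $\mathcal F_2$ can cover them with wider bumps. A function with both kinds of smoothness cannot cover them without a large $L_{p_1}$-error.

## 4 Applications

The proof of Theorem 2.1 uses the model only through $\Omega_N$, so it also applies to densities.

**Corollary 4.1** *Let $X_1,\dots,X_N$ be i.i.d. with density $f\le L$ on $\mathbb T^d$. Construct $\widetilde f$ with $v\equiv0$, $w\equiv+\infty$ and $y_\iota=2^{jd}N^{-1}\sum_i\psi_\iota(X_i)$. For large $N$, $\bar f=\widetilde f/\int\widetilde f$ is a probability density. With probability tending to one uniformly in $f$,*

$$\|\bar f\|_{B^s_{pq}}\le C_{s,p,q}\|f\|_{B^s_{pq}}\qquad\text{for all }0<s<R,\ 1\le p,q\le\infty,$$

*and $\bar f$ satisfies (6) for each class $\mathcal F^s_p(L)$, $s<R$, that contains $f$.*

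Next we specialize Theorem 3.1. The space $B^1_{1\infty}$ contains the functions of bounded variation, and $B^t_{\infty\infty}$ is the Hölder–Zygmund space.

**Corollary 4.2** *(i) In model (1), an admissible estimator that is near-minimax on both $\mathcal F^1_1(L)$ and $\mathcal F^t_\infty(L)$ exists for all $v,w,L$ if and only if $t\ge1/(d+1)$.*

*(ii) If $d\ge5$, there is a lower bound of class $C^2$, hence semiconvex, which prevents adaptation to some pair of classes. So the restriction on $s$ in Theorem 2.1(d) cannot simply be dropped.*

## 5 Proofs

**Proof of Lemma 2.1.** We regard $f$ as a periodic function on $\mathbb R^d$ and use the local polynomials $P_Q$ and errors $e_Q$ of the Appendix. The argument combines two known devices. One is restriction to the faces of a generic grid (cf. Bethuel (1991)). The other is counting deep local minima through polynomial approximation (Yomdin (1985); Buhovsky et al. (2022)).

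For $Q=2^{-j}(n+[0,1)^d)$ and $z\in(0,1)^d$, put $Q_z=2^{-j}(n-z+[0,2]^d)$, so that $Q\subset Q_z\subset3Q$. For a face $F$ of $Q_z$ of positive dimension, with relative boundary $\partial F$, put

$$\operatorname{dep}(P,F)=\min_{\partial F}P-\min_FP.$$

Using (A2) and descending through the faces, we obtain

$$\beta_Q\le Ce_Q+\max_{\dim F=k}\big(-\min_FP_Q\big)_++\sum_{l=k+1}^d\ \max_{\dim F=l}\operatorname{dep}(P_Q,F). \tag{P1}$$

A cube has finitely many faces. It therefore suffices to treat a family $F_Q$, $Q\in\mathcal D_j$, of faces occupying the same position in each $Q_z$. We take $z$ uniformly distributed.

*Faces of dimension $k$.* Let $Q_i(x)$ be the dyadic cube of level $i$ containing $x$. At Lebesgue points, $P_{Q_i(x)}(x)\to f(x)$. Telescoping and the equivalence of norms on polynomials give

$$-P_Q(x)\le|f(x)-P_Q(x)|\le Ce_Q+C\sum_{i\ge j}e_{Q_i(x)}\qquad\text{for a.e. }x\in3Q.$$

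By Fubini's theorem, for almost every $z$ this holds at almost every point of $F_Q$. Hence

$$-\min_{F_Q}P_Q\le Ce_Q+C\sum_{i\ge j}M_{i,Q},$$

where $M_{i,Q}$ is the largest $e_{Q'}$ among the cubes $Q'$ of level $i$ that meet $F_Q$. A given $Q'\subset3Q$ meets $F_Q$ with probability at most $2^{-(i-j)(d-k)}$. Bounding the maximum of $p$-th powers by their sum, we get

$$\mathbb E_z\,2^{-jd}\sum_{Q\in\mathcal D_j}M_{i,Q}^p\le C2^{(i-j)k}E_i(f)^p. \tag{P2}$$

*Faces of dimension $l>k$.* Fix $z$. For a dyadic cube $Q'$ with parent $Q''$, put $D_{Q'}=P_{Q'}-P_{Q''}$ and $a_{Q'}=e_{Q''}$. Then $|D_{Q'}|\le Ca_{Q'}$ on $Q'^*$.

For the unit cube $Q_0$, periodicity shows that the unit differences of $P_{Q_0}$ in the coordinate directions are $O(e_{Q_0})$. Only constants are annihilated by all these differences. So the same bound holds with $a_{Q_0}=e_{Q_0}$ and $D_{Q_0}=P_{Q_0}-c$ for a suitable constant $c$. Thus

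$$P_Q=c+\sum_{Q'\supseteq Q}D_{Q'}.$$

By Markov's inequality for polynomials, if $Q\subset Q'\in\mathcal D_i$, the oscillation of $D_{Q'}$ on $3Q$ is at most $C_02^{i-j}a_{Q'}$.

Fix $\xi>0$. Call $Q'\in\mathcal D_i$, $i\le j$, *heavy* if $4C_02^{-(j-i)/2}a_{Q'}>\xi$. The terms of $P_Q$ that are not heavy have total oscillation at most $\frac\xi4\sum_{i\le j}2^{-(j-i)/2}<\xi$ on $3Q$. Consequently, if $\operatorname{dep}(P_Q,F_Q)>\xi$, then the sum $H$ of the heavy terms has positive depth on $F_Q$. This polynomial $H$ depends only on the smallest heavy cube $Q'\supseteq Q$.

Fix such a cube $Q'\in\mathcal D_i$. The faces $F_Q$ with $Q\subset Q'$ lie in $2^{(j-i)(d-l)}$ parallel $l$-planes. We claim that in each plane $H$ has positive depth on at most $(2R)^l$ of them.

Indeed, by Sard's lemma, a small linear perturbation makes all critical points of $H$ in the plane non-degenerate while keeping the positive depths positive. Each face of positive depth then has a critical point in its relative interior. Bézout's inequality allows at most $R^l$ such points, and each is interior to at most $2^l$ faces. This proves the claim, and so

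$$\#\{Q\in\mathcal D_j:\operatorname{dep}(P_Q,F_Q)>\xi\}\le C\sum_{i\le j}2^{(j-i)(d-l)}\,\#\{\text{heavy }Q'\in\mathcal D_i\}.$$

Integration against $p\xi^{p-1}d\xi$ yields

$$2^{-jd}\sum_{Q\in\mathcal D_j}\operatorname{dep}(P_Q,F_Q)^p\le C\sum_{i\le j}2^{-(j-i)(l+p/2)}\|a\|_{i,p}^p. \tag{P3}$$

Here $\|a\|_{i,p}=E_{(i-1)_+}(f)$ and $l\ge k+1$. Now (4) follows from (P1)–(P3) and Minkowski's inequality. □

The next lemma reduces all losses to one. Put $\vartheta_*=d/(2s+d)$ and $r_*=p/\vartheta_*$. By Hölder's inequality, for any array $c$ of level $j$,

$$\|c\|_{j,p}\le C2^{-js},\quad\|c\|_{j,\infty}\le C\lambda_j\quad\Longrightarrow\quad\|c\|_{j,r_*}\le C\lambda^{2s/(2s+d)}. \tag{P4}$$

**Lemma P1** *Suppose that*

$$\|e\|_{B^s_{p\infty}}+\|e\|_\infty\le C,\qquad\sup_j\|\theta(e)\|_{j,r_*}\le C\lambda^{2s/(2s+d)}\log N.$$

*Then $\|e\|_{B^\sigma_{r1}}\le C'N^{-\alpha}(\log N)^3$ whenever $\alpha>0$.*

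**Proof of Lemma P1.** We may assume $r\ge p$. Suppose first that $p<\infty$. By Hölder's inequality,

$$Z(\vartheta,\sigma)=\sup_j2^{j\sigma}\|\theta(e)\|_{j,p/\vartheta}$$

is log-convex on the region $0\le\vartheta\le1$, $0\le\sigma\le\vartheta s+(1-\vartheta)\kappa$. The segment from $(\vartheta_*,0)$ to $(1,s)$ divides this region into two polygons, and $\alpha$ is affine on each. So it suffices to check the bound $Z\le C\lambda^{2\alpha}\log N$ at the vertices.

At $(1,s)$, $(\vartheta_*,0)$ and $(1,0)$ it follows directly from the assumptions. At $(0,\kappa)$ it follows from $\|\theta(e)\|_{j,\infty}\le C2^{-j\kappa}$. At $(0,0)$ only the case $\kappa>0$ remains. There we use

$$\|\theta(e)\|_{j,\infty}\le C\log N\,\min\{2^{-j\kappa},\ 2^{jd/r_*}\lambda^{2s/(2s+d)}\}.$$

The two terms coincide at $2^j=\lambda^{-2/(2\kappa+d)}$, where they equal $\lambda^{2\kappa/(2\kappa+d)}$, as required. If $p=\infty$, the same argument needs only the segment $\vartheta=1$.

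Finally, $2^{j\sigma}\|\theta(e)\|_{j,r}\le C2^{-j(\vartheta s+(1-\vartheta)\kappa-\sigma)}$, which decays geometrically when $\alpha>0$. Summing over $j$ thus costs one more factor $\log N$. Since $\lambda^{2\alpha}\le N^{-\alpha}\log N$, the lemma follows. □

**Proof of Theorem 2.1.** *Step 1.* We show that

$$\big\|(2^{js}\|\beta\|_{j,p})_{j\ge0}\big\|_{\ell_q}\le C\|f\|_{B^s_{pq}}+M. \tag{P5}$$

In case (a), $\beta_Q\le\|f-S_jf\|_{L_\infty(Q)}$. Hence $\|\beta\|_{j,p}\le C\sum_{i>j}2^{(i-j)d/p}\|\theta(f)\|_{i,p}$, and Young's inequality for sequences gives (P5) with $M=0$.

In cases (b) and (c) we may therefore assume $sp\le d$. Take $k=\lceil sp\rceil-1$, so that $k/p<s<\gamma$, and write

$$v-S_jf=(v-S_jv)-S_j(f-v).$$

By (A2), the first term contributes at most $C\tau_j(v)$. To the second we apply Lemma 2.1 with $f-v\ge0$, noting that $E_i(f-v)\le E_i(f)+\tau_i(v)$. The upper bound is treated in the same way, using $w-f$. Then (A3) and Young's inequality give (P5). For constant bounds all $\tau_i$ vanish, so $M=0$.

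In case (d), let $\Phi_j$ be the uniform density on $[-2^{-j},2^{-j}]^d$. Jensen's inequality gives, as in Lemma 2.1 of Dechevsky and MacGibbon (2009b),

$$v\le\Phi_j*v+C4^{-j}\le\Phi_j*f+C4^{-j}.$$

Both $S_j$ and convolution with $\Phi_j$ satisfy (A2) for affine $P$. Treating $w$ likewise and using (A3), we obtain $\|\beta\|_{j,p}\le C\omega_2(f;2^{-j})_p+C4^{-j}$. This gives (P5) for $s<2$.

*Step 2.* We work on $\Omega_N$. A retained index of level $j$ has $|\theta_\iota(f)|>\lambda_j$. For every index of level $j\le J$,

$$|\theta_\iota(\widehat f-f)|\le\min\{3\lambda_j,|\theta_\iota(f)|\}. \tag{P6}$$

Hence $\|\widehat f\|_{B^s_{pq}}\le2\|f\|_{B^s_{pq}}$ and $\|S_j(\widehat f-f)\|_\infty\le K\lambda_j/2$ for $j\le J$. In particular, $\widehat f$ and $u$ are bounded by $C(1+\|f\|_\infty)$.

Let $x\in Q\in\mathcal D_j$ with $j(x)=j$. All retained wavelets of higher level vanish at $x$, so $\widehat f(x)=S_j\widehat f(x)$. For almost every such $x$,

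$$u(x)\le\beta_Q+K\lambda_j/2.$$

There are three possibilities.

- If $u(x)>K\lambda_j$, then $u(x)\le2\beta_Q$.
- If a retained $\psi_\iota$ of level $j$ is non-zero at $x$, then $u(x)\le\beta_Q+K|\theta_\iota(f)|$.
- Otherwise $j=0$ and $\widehat f(x)=0$, so $u(x)\le\beta_Q+|S_0f(x)|$.

It follows that

$$\|c\|_{j,p}\le2\|\beta\|_{j,p}+C\|\theta(f)\|_{j,p}. \tag{P7}$$

For $j<J$, maximality of $j(x)$ gives $c_Q\le K\lambda_{j+1}$. For $j=J$ we use the bound on $u$ and $\lambda_J>2^{-d/2}$. Thus

$$\|c\|_{j,\infty}\le C(1+\|f\|_\infty)\lambda_j,\qquad\|G\|_\infty\le C(1+\|f\|_\infty). \tag{P8}$$

*Step 3.* By (P5), (P7) and (A4), $G$ satisfies the bound (5). This proves (5) when $w\equiv+\infty$. In the two-sided case,

$$\widetilde f=\widehat f+\frac{G}{\Delta+G}\,(m-\widehat f),$$

and $f$, $\widehat f$ and $G$ are bounded in terms of $v$ and $w$ alone. So (5) follows from (A5).

Now let $f\in\mathcal F^s_p(L)$. By (P4) and (P6), $\|\theta(\widehat f-f)\|_{j,r_*}\le C\lambda^{2s/(2s+d)}$ for $j\le J$. The same holds for $j>J$, because there $|\theta_\iota(f)|\le C\le C\lambda_j$. Moreover $|\widetilde f-\widehat f|\le CG$, and (P4), (P5), (P7) and (P8) give

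$$\|G\|_{r_*}\le C\sum_{j\le J}\|c\|_{j,r_*}\le C\lambda^{2s/(2s+d)}\log N. \tag{P9}$$

By (A1) and (5), Lemma P1 applies to $\widetilde f-f$ and yields (6). □

**Proof of Lemma 3.1.** Put $b=\lambda^{2s_1/(2s_1+d)}$, and note that $0<t\le s_2<s_1$. Obtain $g'$ from $f_2$ by deleting, at each level $j$, the coefficients of modulus at most $\min\{b,L2^{-jt}\}$. Then $\|g'\|_{B^{s_2}_{p_2\infty}}\le L$ and

$$\varepsilon:=\|g'-f_2\|_\infty\le C\sum_j\min\{b,L2^{-jt}\}\le Cb\log N.$$

To bound $g'$ in $B^{s_1}_{p_1\infty}$, divide its non-zero coefficients of level $j$ into three groups.

The first group consists of those of modulus greater than $L2^{-jt}$. It is empty if $p_2=\infty$. Otherwise its contribution to $\|\theta(g')\|_{j,p_1}^{p_1}$ is at most

$$(L2^{-jt})^{p_1-p_2}(L2^{-js_2})^{p_2}=L^{p_1}2^{-js_1p_1}.$$

The second group consists of the remaining ones with $|\theta_\iota(f_2)|\le2|\theta_\iota(f_1)|$. It contributes at most $(2L)^{p_1}2^{-js_1p_1}$.

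In the third group, the modulus $a=|\theta_\iota(f_2)|$ satisfies $b<a\le L2^{-jt}$ and $a\le2|\theta_\iota(f_2-f_1)|$. Put $E=s_1p_1/t+2-p_1$, which is positive. Then

$$2^{js_1p_1}a^{p_1}\le Ca^{2-E}\le Cb^{-E}a^2.$$

By Parseval's identity, this group contributes at most $C2^{-js_1p_1}b^{-E}\lambda^2$. Now $\lambda^2=b^{2+d/s_1}$, and the inequality $E\le2+d/s_1$ is equivalent to $t\ge t_*$. Hence $\|g'\|_{B^{s_1}_{p_1\infty}}\le C$.

Since $f_2$ is admissible, so is $g=T(g',\varepsilon)$. As $\varepsilon$ is a constant, $g$ inherits both norm bounds, and $\|g-g'\|_\infty\le C\varepsilon$. □

**Proof of Theorem 3.1(A).** We first dispose of the nested cases. If $s_2\ge s_1$, then $\mathcal F_2$ is bounded in $B^{s_1}_{p_1\infty}$. If $s_2<s_1$ and either $p_1=p_2$ or $t\le0$, then $\mathcal F_1$ is bounded in $B^{s_2}_{p_2\infty}$. For $t\le0$ this follows from Hölder's inequality and the uniform bound on $f$.

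In all other cases $p_1<p_2$, $s_2<s_1$ and $t>0$. If $s_1p_1>d$, then also $s_2p_2>d$, and Theorem 2.1(a) applies. So we may assume that the classes are nested or that Lemma 3.1 applies.

By adding and subtracting an independent white noise, split $Y$ into independent observations $Y'$ and $Y''$, each with sample size $N/2$. Round the empirical coefficients of $Y'$ at level $j\le J$ to the nearest multiple of $\lambda_j$, obtaining $y'_\iota$. Define the convex sets

$$\mathcal C_i=\{g\in\mathcal F_i:\ |\theta_\iota(g)-y'_\iota|\le\lambda_j\ \text{ for }\iota\in\Lambda_j,\ j\le J\}.$$

Only countably many pairs of sets can occur, so the choices below are measurable. If $f\in\mathcal F_i$, then $f\in\mathcal C_i$ with probability tending to one uniformly. The estimator is defined as follows.

1. If both sets are empty, output $m$. If exactly one is non-empty, output one of its elements.
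2. If both are non-empty and their $L_2$-distance exceeds $\lambda$, a linear functional of norm one separates them with a gap of at least $\lambda$. Evaluate it on $Y''$, compare it with the midpoint of the gap, and output an element of the selected set. This classical test (Burnashev (1979)) errs with probability at most $e^{-cN\lambda^2}$.
3. Otherwise choose $f_i\in\mathcal C_i$ with $\|f_1-f_2\|_2\le2\lambda$. In a nested case, output the one that is bounded in both Besov norms. In the remaining case, output the function given by Lemma 3.1.

The output $g$ is always admissible. Suppose that $f\in\mathcal C_i$ and that the test, if used, is correct. Then $g$ is bounded in $L_\infty$ and in $B^{s_i}_{p_i\infty}$. At every level,

$$\|\theta(g-f)\|_{j,\infty}\le C\max\{\lambda_j,\ \lambda^{2s_i/(2s_i+d)}\log N\},$$

where in the case of Lemma 3.1 we used $s_i\le s_1$. At levels where the first term is the larger, (P4) gives the second assumption of Lemma P1. At the other levels that assumption is immediate. Lemma P1 now proves near-minimaxity on $\mathcal F_i$. □

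**Proof of Theorem 3.1(B).** *Step 1: parameters.* Put $\mu=(s_1-t)p_1$. By (7),

$$s_i=t+\mu/p_i\quad(i=1,2),\qquad0<\mu<d,\qquad\mu s_1>td,\qquad s_1p_1<s_2p_2.$$

Fix a finite $a\in(s_1p_1,s_2p_2)$. Choose $\eta\in(0,1)$ so small that

$$(\mu-\eta a)s_1>td,\qquad\mu<(1-\eta)d. \tag{P10}$$

For $k\ge k_0$, with $k_0$ large, put

$$h=2^{-k^2},\quad b=b_k=h^t,\quad V=h^{\mu-\eta a},\quad H=h^{1-\eta}V^{-1/d},\quad N=\lfloor b^{-2}V^{-1}\rfloor.$$

Both $V$ and $H$ are positive powers of $h$. The first inequality in (P10) gives, for some $c_1>0$,

$$N^{-s_1/(2s_1+d)}\le Cbh^{c_1}. \tag{P11}$$

*Step 2: the constraint.* Choose cubes $U_k$ of side $2^{-k}$ such that the cubes $4U_k$ are disjoint. The *clusters* are the cubes of side $h^{1-\eta}$ centred at the points of $H\mathbb Z^d\cap U_k$. Their total volume is of order $2^{-kd}V$. Put

$$\bar v_k=b\sum_{\text{clusters }Q}\phi_Q.$$

By (A4),

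$$\|\bar v_k\|_{B^{s_2}_{p_2\infty}}\le Cbh^{-(1-\eta)s_2}V^{1/p_2}=Ch^{\eta(s_2-a/p_2)}\le C.$$

Let $x_1,\dots,x_n$ be the points of $h^{1+\eta}\mathbb Z^d$ lying in $\frac12Q$ for some cluster $Q$. Write $Q(x,\rho)$ for the cube with centre $x$ and side $\rho$.

If $s_1p_1<d$, put

$$\Gamma=\frac{d+a}{d-s_1p_1}>1,\qquad\rho=h^{1+\Gamma\eta},\qquad v_k=b\sum_{i=1}^n\phi_{Q(x_i,\rho)}.$$

This choice of $\Gamma$ gives

$$V(\rho/h^{1+\eta})^d=h^\mu(\rho/h)^{s_1p_1}=(\rho^{s_1}/b)^{p_1}. \tag{P12}$$

The left side bounds the volume of the support of $v_k$, up to a constant. So (A4) gives $\|v_k\|_{B^{s_1}_{p_1\infty}}\le C$.

If $s_1p_1=d$, put instead

$$\rho=2^{-n}h^{1+\eta},\qquad v_k=\frac bn\sum_{l=1}^n\sum_{i=1}^n\phi_{Q(x_i,\,2^{-l}h^{1+\eta})}.$$

In (A4) each scale contributes at most $Cbn^{1/p_1-1}\le C$, so the same norm bound holds.

In both cases $0\le v_k\le\bar v_k\le b\phi_{2U_k}$, and $v_k=b$ on each $Q(x_i,\rho)$. Define

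$$v=\sum_{k\ge k_0}v_k,\qquad g_k=\sum_{l\ge k_0,\ l\ne k}b_l\phi_{2U_l},\qquad f_1=g_k+v_k,\qquad f_2=g_k+\bar v_k.$$

The function $v$ is continuous. If $s_1p_1<d$, we may also require $(1+\Gamma\eta)t'\le t$, and then $v\in B^{t'}_{\infty\infty}$ by (A4).

The functions $g_k$ are bounded in $C^R$ uniformly in $k$. For large $k_0$ we have $v\le f_i\le1/4$. Hence $f_i\in\mathcal F_i$ for a fixed $L$. Also

$$N\|f_1-f_2\|_2^2\le CNb^22^{-kd}V\le C2^{-kd}.$$

So the total variation distance between $P_{f_1}$ and $P_{f_2}$ tends to zero. To prove (8), it now suffices to show that, for small $\delta$ and large $k$, no function $g\ge v$ satisfies

$$\|g-f_1\|_{p_1}\le N^{-\frac{s_1}{2s_1+d}+\delta},\qquad\|g-f_i\|_{B^{s_i-\delta}_{p_i\infty}}\le N^\delta\quad(i=1,2). \tag{P13}$$

*Step 3: averaging over the spikes.* Suppose that (P13) holds, and put $e=g-g_k$. Then

$$\|e\|_{B^{s_i-\delta}_{p_i\infty}}\le CN^\delta\quad(i=1,2),\qquad\|e\|_{p_1}\le CN^\delta b\,(h^{c_1}+V^{1/p_1}), \tag{P14}$$

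where the last bound uses (P11).

Let $\nu$ be the uniform probability measure on $\bigcup_iQ(x_i,\rho)$. Since $g_k$ vanishes there, $\int e\,d\nu\ge b$. Counting lattice points shows that a cube of side $\xi$ has $\nu$-measure at most $C2^{kd}\xi^d/\mathcal V(\xi)$, where

$$\mathcal V(\xi)=\begin{cases}1,&\xi\ge H,\\ V\max\{1,\xi/h^{1-\eta}\}^d,&h^{1+\eta}\le\xi<H,\\ V\big(\max\{\xi,\rho\}/h^{1+\eta}\big)^d,&\xi<h^{1+\eta}.\end{cases}$$

Let $e^{(j)}$ be the level-$j$ part of the wavelet series of $e$, and put $\xi=2^{-j}$. By Hölder's inequality and the bounded overlap of the wavelets,

$$\int|e^{(j)}|\,d\nu\le C2^{kd}\,\mathcal V(\xi)^{-1/r}\|\theta(e)\|_{j,r},\qquad1\le r\le\infty. \tag{P15}$$

We apply (P15) in three ranges.

For $\xi\ge H$, take $r=p_1$ and use (A1) with the last bound in (P14).

For $h^{1+\eta}\le\xi<H$, take $r=p_1$ and use the first Besov bound. Since $s_1p_1\le d$,

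$$\xi^{s_1}\mathcal V(\xi)^{-1/p_1}\le h^{(1-\eta)s_1}V^{-1/p_1}=b\,h^{\eta(a/p_1-s_1)}.$$

The last exponent is positive, and $\xi^{-\delta}\le h^{-2\delta}$ in this range.

For $\xi<h^{1+\eta}$, take $r=p_2$ and use the second Besov bound. Here $\mathcal V(\xi)\ge h^\mu(\xi/h)^{s_1p_1}$. This follows from (P12) if $s_1p_1<d$, and from $V\ge h^\mu$ if $s_1p_1=d$. Therefore

$$\xi^{s_2}\mathcal V(\xi)^{-1/p_2}\le b\,(\xi/h)^{c_2},\qquad c_2=s_2-s_1p_1/p_2>0.$$

For $\delta<c_2/2$, the sum of $\xi^{-\delta}(\xi/h)^{c_2}$ over this range is at most $Ch^{\eta c_2-2\delta}$.

The first two ranges contain $O(k^2)$ levels. The wavelet series of $e$ converges in $L_1$ and $\nu$ has a bounded density, so we may sum (P15) over $j$. We obtain

$$b\le\int e\,d\nu\le Ck^22^{kd}N^\delta h^{-2\delta}\,b\,h^{c_3},$$

with $c_3>0$ independent of $\delta$. Recall that $N\le h^{-(2t+\mu)}$ and $h=2^{-k^2}$. If $\delta(2t+\mu+2)<c_3$, the right side is $o(b)$ as $k\to\infty$. This contradiction proves (8). □

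**Proof of Corollary 4.1.** The variables $2^{jd}\psi_\iota(X_i)$ are bounded by $C2^{jd}$ and have variance at most $L2^{jd}$. Since $\lambda_j\le1$ for $j\le J$, Bernstein's inequality gives $P_f(\Omega_N^c)\le CNe^{-c(\log N)^2}$.

For large $N$ the constant term is retained, so $\int\widetilde f=1+\int G\ge1$. Normalization therefore increases no norm, and on $\Omega_N$ we have $\|\bar f-\widetilde f\|_\infty\le C\|G\|_1$. The claims follow from Theorem 2.1(b), (P9) and Lemma P1. □

**Proof of Corollary 4.2.** For (i), take $s_1=p_1=1$ and $p_2=\infty$ in Theorem 3.1, so that $t_*=1/(d+1)$. For (ii), take $p_1=1$ and $p_2=\infty$. As $s_1\uparrow d$, we have $t_*\to d/2>2$. So we can choose $s_1<d$ and $2<t'<s_2<t_*$ in part (B). □

## 6 Concluding remarks

**Remark 6.1** *The obstruction in Theorem 3.1(B) needs the constraint, two classes and several losses together. Without the constraint, $\widehat f$ is near-minimax on every class with $s<R$, by (P4), (P6) and Lemma P1. For one class, part (A) applies with $\mathcal F_1=\mathcal F_2$. For one loss, an almost nearest admissible function to $\widehat f$ in that loss has an error of the same order as $\widehat f$.*

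**Remark 6.2** *The exponents $\alpha$ do not depend on $v$ and $w$. The price of a variable constraint is therefore invisible in the minimax rate of any single class.*

**Remark 6.3** *Theorem 3.1 concerns pairs of classes and the worst constraint. It does not give the largest $\delta$ in (8), the exact exceptional range for semiconvex bounds, or a classification for three or more classes. Bounds that touch are not covered, and the logarithmic factors have not been optimized.*

## Appendix: Preliminaries and notation

Constants $C$ and $c$ may depend on the fixed indices, the basis, $v$, $w$, $m$ and $\Delta$, and on $L$ when a class is specified. They never depend on $N$.

**Cubes.** $\mathcal D_j$ consists of the half-open dyadic cubes of side $2^{-j}$ in $[0,1)^d$, and $aQ$ is the concentric dilate of $Q$. Fix $\phi\in C^\infty$ with $0\le\phi\le1$, equal to 1 on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. For a cube $Q$ with centre $x_Q$ and side $\xi$, $\phi_Q$ is the periodization of $\phi((\cdot-x_Q)/\xi)$.

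**Wavelets.** We use periodized tensor-product Daubechies wavelets of class $C^R$, $R\ge2$ an integer, with at least $R$ vanishing moments. The constant function is included in $\Lambda_0$. For $\iota\in\Lambda_j$ we have $\|\psi_\iota\|_2^2=2^{-jd}$ and $\theta_\iota(g)=2^{jd}\int g\psi_\iota$. For arrays indexed by $\Lambda_j$ or $\mathcal D_j$, put

$$\|c\|_{j,p}=\Big(2^{-jd}\sum|c_\cdot|^p\Big)^{1/p},\qquad\|g\|_{B^s_{pq}}=\big\|(2^{js}\|\theta(g)\|_{j,p})_{j\ge0}\big\|_{\ell_q},$$

with the maximum when $p=\infty$. For $0<s<R$ and any integer $l>s$, this norm is equivalent to $\|g\|_p+\|(2^{js}\omega_l(g;2^{-j})_p)_j\|_{\ell_q}$, where $\omega_l$ is the integral modulus of smoothness (Giné and Nickl (2016), Chapter 4).

**Local approximation.** Let $Q^*=AQ$, with a fixed $A\ge3$ large enough for (A2). Let $P_Q$ be a best $L_p(Q^*)$-approximation of $f$ by polynomials of degree less than $R$. Put

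$$e_Q=|Q^*|^{-1/p}\|f-P_Q\|_{L_p(Q^*)},\qquad E_j(f)=\|(e_Q)\|_{j,p},$$

$$\tau_j(v)=\Big\|\Big(\inf_{\deg P<R}\|v-P\|_{L_\infty(Q^*)}\Big)_{Q\in\mathcal D_j}\Big\|_{j,p}.$$

The last quantity is a discrete averaged modulus of smoothness. We write $v\in A^s_{pq}$ if $(2^{js}\tau_j(v))_j\in\ell_q$. A periodic $v$ is *semiconvex* if $v+C|x|^2$ is convex on $\mathbb R^d$ for some $C$, and $w$ is *semiconcave* if $-w$ is semiconvex.

**Standard facts.** Let $1\le p,q,r\le\infty$ and $0<s<R$.

**(A1)** $\|\theta(g)\|_{j,r}\le C\|g\|_r$ and $\|g\|_r\le C\|g\|_{B^0_{r1}}$.

**(A2)** For $Q\in\mathcal D_j$ and $\deg P<R$, $\ \sup_Q|S_jg-P|\le C|Q^*|^{-1}\int_{Q^*}|g-P|$. This holds because the kernel of $S_j$ is local, bounded by $C2^{jd}$, and reproduces $P$.

**(A3)** $E_j(f)\le C\omega_R(f;2^{-j})_p$. The same holds for affine approximation with $\omega_2$. This is Whitney's inequality; see DeVore and Popov (1988).

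**(A4)** If $\|G_j\|_p+2^{-jR}\|\nabla^RG_j\|_p\le a_j$, then $\|\sum_jG_j\|_{B^s_{pq}}\le C\|(2^{js}a_j)_j\|_{\ell_q}$. This follows from $\omega_R(G_j;2^{-i})_p\le Ca_j\min\{1,2^{(j-i)R}\}$.

**(A5)** Smooth functions are multipliers of $B^s_{pq}$, and

$$\|g_1g_2\|_{B^s_{pq}}\le C\big(\|g_1\|_\infty\|g_2\|_{B^s_{pq}}+\|g_2\|_\infty\|g_1\|_{B^s_{pq}}\big).$$

If $F$ is smooth, $F(0)=0$ and $\|g\|_\infty\le D$, then $\|F(g)\|_{B^s_{pq}}\le C_{F,D}\|g\|_{B^s_{pq}}$. See Bahouri et al. (2011), Section 2.8; the periodic versions follow by localization.

**The exponent (2).** That it cannot be improved is the usual hypercube bound. For large $L$ and small $c$, the class $\mathcal F^s_p(L)$ contains all functions $m+cN^{-1/2}2^{jd/2}\sum\pm\psi_\iota$ in two situations. In the first, $2^j\asymp N^{1/(2s+d)}$ and the sum runs over all of $\Lambda_j$. In the second, $p<\infty$, $2^j\asymp N^{1/(2\kappa+d)}$ and the sum runs over a fraction of order $2^{-j(s-\kappa)p}$ of $\Lambda_j$. Assouad's lemma applied to these two families gives (2).
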